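# Missing data with a small verified sample: Computational limits for Gaussian means and covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When whole records go missing under realizable $\epsilon$-contamination, a $d$-dimensional Gaussian mean can be estimated to error $\rho$ from roughly $de^{1/\rho^2}$ observations. Verchand, Pensia, Haque and Kuditipudi give evidence that efficient algorithms need roughly $d^{1/\rho^2}$, and that covariance estimation behaves similarly with exponent $1/\rho$. We ask how far these sample sizes can be reduced given $m$ additional *verified* (uncontaminated) observations, too few to solve the problem alone. Fix $\epsilon\le 1/2$ and a small enough $\rho/\epsilon$. For the mean of an identity-covariance Gaussian and $\log d\le m=o(d)$, we give a linear-time algorithm that uses $d\,(d/m)^{O(\epsilon^2/\rho^2)}$ contaminated observations, and we prove a statistical query (SQ) lower bound of the same form. Covariance estimation admits no such tradeoff. SQ algorithms with polynomially many queries need effective sample size $d^{\Omega(\epsilon/\rho)}$ to detect a spike of size $\rho$ with vanishing error whenever $m\le(1-\Omega(1))\,d/\rho^2$. This threshold is sharp. We also give a polynomial-time reduction that simulates $o(d/\rho^2)$ verified observations for hidden-direction covariance instances.

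## 1 Introduction

Large datasets are rarely random samples. Whether a record reaches the analyst may depend on its contents. The data are then missing not at random, and the bias of standard estimators does not shrink as more records arrive. A classical remedy is to pay for a second, much smaller sample that is collected with more care [HH46, EV17]. In high dimension this remedy looks unpromising, since a sample with fewer records than coordinates cannot even estimate a mean. We show that it can nevertheless change what is efficiently computable.

We work in the all-or-nothing version of the realizable contamination model of Ma, Verchand, Berrett, Wang and Samworth [MVBWS24]. Throughout, $\epsilon\in(0,1/2]$ is known.

**Definition 1.1 (Data generating process).** Let $P$ be a distribution on $\mathbf R^d$. A distribution $Q$ on $\mathbf R^d\cup\{\star\}$ belongs to $\mathcal R(P,\epsilon)$ if it arises as follows for some measurable $w:\mathbf R^d\to[1-\epsilon,1]$: draw $X\sim P$, report it with probability $w(X)$, and otherwise report $\star$. The statistician observes two independent i.i.d. samples,
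$$X_1,\dots,X_n\sim Q\in\mathcal R(P,\epsilon)\qquad\text{and}\qquad Z_1,\dots,Z_m\sim P.$$
We call $Z=(Z_1,\dots,Z_m)$ the *verified* sample.

In *mean estimation*, $P=\mathsf N(\theta,I_d)$ and the error is $\|\widehat\theta-\theta\|$. In *covariance estimation*, $P=\mathsf N(0,\Sigma)$ and the error is $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_d\|_{\rm op}$.

For $m=0$, Verchand, Pensia, Haque and Kuditipudi [VPHK26] found evidence of parallel statistical–computational gaps in these two problems. Their hardness result for the mean concerns testing $\theta=0$ against $\|\theta\|\ge\rho$. A verified sample of size $O(\sqrt d/\rho^2)$ solves that test outright, whereas estimating $\theta$ from it takes order $d/\rho^2$ records. We study the whole range below $d/\rho^2$ and find that the two problems behave differently there.

### 1.1 Contributions

**Mean estimation.** Let $k=\lceil\epsilon^2/\rho^2\rceil$, let $b$ be the logarithm of a computational budget, and put $D=d/(m\rho^2+b)$. Suppose that $\rho\le c\epsilon$, $b\ge C(k^5+k\log d)$ and $D\ge k$. We prove upper and lower bounds of the form
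$$n=\frac{d}{\epsilon^2}\cdot\Big(\frac{d}{m\rho^2+b}\Big)^{\Theta(\epsilon^2/\rho^2)}.\tag{1}$$
The upper bound is for an algorithm with running time $e^{O(b)}(n+m)d$ (Theorem 4.2 and Corollary 4.3). The lower bound is on the effective sample size of SQ algorithms that make $e^b$ queries and may process the verified sample without restriction (Theorem 4.4).

For fixed $\epsilon$ and $\rho$, a verified sample of size $d/\log d$ therefore brings the polynomial-time sample complexity down to $d\,\mathrm{polylog}(d)$. A verified sample of size $d^{0.99}$ changes only the constant in the exponent. With $m=0$, (1) describes how time trades against samples inside the hard region of [VPHK26].

**Covariance estimation.** We prove an SQ lower bound of $d^{\Omega(\epsilon/\rho)}$ for detecting a spike of size $\rho$ with vanishing error (Theorem 5.1). For fixed $\epsilon$, small $\rho/\epsilon$ and polynomially many queries, it holds as long as $m\rho^2/d$ stays bounded away from one from below. Above one, the verified sample suffices alone. We also show that, for hidden-direction instances, $o(d/\rho^2)$ verified observations can be simulated in polynomial time at the cost of a constant factor in the signal (Theorem 5.2). This second result is not restricted to SQ algorithms.

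**Information-theoretic limits.** Without computational constraints, one of the two samples must essentially suffice by itself (Theorem 3.1). The gain in (1) is thus computational. The case $m=0$ also closes the gap between the minimax bounds for covariance estimation in [VPHK26, Theorem 3.2].

| | Any estimator, $m=o(d)$ | Efficient, $m=0$ | Efficient, $\log d\le m=o(d)$ |
|---|---|---|---|
| Mean | $de^{\Theta(\epsilon^2/\rho^2)}$ | $d^{\Theta(\epsilon^2/\rho^2)}$ | $d\,(d/m)^{\Theta(\epsilon^2/\rho^2)}$ |
| Covariance | $de^{\Theta(\epsilon/\rho)}$ | $d^{\Theta(\epsilon/\rho)}$ | $d^{\Theta(\epsilon/\rho)}$ |

*Table 1. Contaminated sample size for fixed $\epsilon<1/100$ and $\rho\le c\epsilon$ as $d\to\infty$, omitting a factor $\epsilon^{-2}$. Lower bounds in the last two columns are for SQ algorithms with polynomially many queries. All upper bounds except the top right one are from [VPHK26, DKP26].*

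### 1.2 Further related work

**Missing data.** The closest works are [VPHK26] and that of Diakonikolas, Kane and Pittas [DKP26], both with $m=0$. Both prove SQ lower bounds for the mean with exponent of order $k/\log k$, against $2^{d^{c}}$ queries. The covariance bound of [VPHK26] loses a similar logarithm. Our bounds remove these logarithms and allow up to $e^{cd}$ queries. The algorithm of [DKP26] uses $(kd)^{O(k)}/\epsilon^2$ samples. It relies on dimension-free bounds for the moment tensors of $Q$, an observation we also use. Caramanis, Kalavasis and Kouridakis [CKK26] study partially missing records, which we do not consider.

**Verified data and side information.** Charikar, Steinhardt and Valiant [CSV17] introduced semi-verified learning, in which a few trusted points select among candidates computed from untrusted data. Computational gains from side information are known for tensor PCA [RM14] and semi-supervised sparse classification [AN24]. Smooth tradeoffs between time and signal strength are known for tensor PCA (see [WEM19]). These models have a prescribed signal structure, whereas our algorithm must handle an arbitrary function $w$ of all $d$ coordinates.

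**Lower bound techniques.** We use the hidden-direction distributions of [DKS17] (see also [DKRS23]) and the correlation argument of [FGRVX17], which we apply under the posterior given $Z$. Obtaining moment-matching distributions by duality is standard; see [DKPZ21]. The second moment calculation for spiked covariances follows [PWBM18]. Our reduction draws the side information first and then reshapes the secret to fit its posterior, as is done for lattice problems with hints [KLSS23]. It uses the rejection-sampling envelope for the Bingham distribution from [KGM18].

### Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $G$ for a standard Gaussian of the appropriate dimension and $\phi$ for the univariate standard Gaussian density. For $x,y\in\mathbf C^d$, we set $x\cdot y=\sum_ix_iy_i$, without conjugation, and $\|x\|^2=\sum_i|x_i|^2$. Running times treat real arithmetic, Gaussian sampling, matrix square roots and scalar root finding as exact.

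## 2 Background

### 2.1 Gaussian and spherical facts

Let $h_j$ and $h_\alpha$ be the orthonormal Hermite polynomials in one and in $d$ variables. We use the following standard facts; see [Jan97] for the first four.

**(F1)** For unit vectors $v,v'$, we have $\mathbb E[h_i(v\cdot G)h_j(v'\cdot G)]=\mathbf 1\{i=j\}(v\cdot v')^j$. If $Y$ has density $B$ and $r\in[0,1]$, let $B_r$ be the density of $\sqrt rY+\sqrt{1-r}\,G$. If $B/\phi=\sum_ja_jh_j$, then $B_r/\phi=\sum_jr^{j/2}a_jh_j$.

**(F2)** A real polynomial $p$ of degree at most $j$ satisfies $\|p\|_q\le(q-1)^{j/2}\|p\|_2$ for $q\ge2$, under any Gaussian measure.

**(F3)** For $z\in\mathbf C^d$,
$$e_z(x):=e^{z\cdot x-z\cdot z/2}=\sum_{j\ge0}H_j(x;z),\qquad H_j(x;z)=\sum_{|\alpha|=j}\frac{z^\alpha h_\alpha(x)}{\sqrt{\alpha!}}.$$
With $H_0=1$ and $H_{-1}=0$, we have $\nabla_zH_j=xH_{j-1}-zH_{j-2}$ and $jH_j=(z\cdot x)H_{j-1}-(z\cdot z)H_{j-2}$.

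**(F4)** Let $\zeta=(G+\mathrm iG')/\sqrt2$ with $G,G'$ independent. The variables $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal. In particular, $\mathbb E|\langle U,\zeta^{\otimes j}\rangle|^2=j!\,\|U\|_F^2$ for a symmetric tensor $U$ of order $j$.

**(F5)** Let $y$ be uniform on $\mathbf S^{N-1}$. Then $\mathbb P(|y_1|>\tau)\le2e^{-N\tau^2/2}$, and the density of $y_1$ is at most $\sqrt{N/2\pi}\,(1-t^2)^{(N-3)/2}$. For a symmetric matrix $E$ with trace zero, $\mathbb E(y^\top Ey)^2=2\|E\|_F^2/(N(N+2))$.

### 2.2 SQ lower bounds with verified data

We extend the SQ model [Kea98] by giving the algorithm the verified sample in full.

**Definition 2.1.** A $(b,\kappa)$-*SQ algorithm* sees $Z$, may compute without limit, and makes at most $e^b$ adaptive queries $f:\mathbf R^d\cup\{\star\}\to[-1,1]$. Each query is answered by a number within $\kappa$ of $\mathbb E_Qf$. The algorithm's guarantee must hold however these numbers are chosen, including with knowledge of $Z$. Its *effective sample size* is $b/\kappa^2$.

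Up to a constant, $b/\kappa^2$ is the sample size at which Hoeffding's inequality makes $e^b$ empirical averages accurate to $\kappa$.

**Definition 2.2 (Hidden-direction instances).** Let $A$ be a density on $\mathbf R$ and $v\in\mathbf S^{d-1}$. The distribution $Q_{A,v}$ outputs $\star$ with probability $\epsilon/2$. Otherwise it outputs a vector whose component along $v$ has density $A$ and whose projection onto $v^\perp$ is an independent standard Gaussian. We write $Q_0$ for the case $A=\phi$. We call $A$ *admissible* for a density $F$ if
$$(1-\epsilon)F\le(1-\epsilon/2)A\le F.$$

If $A$ is admissible for $\mathsf N(\rho,1)$, then $Q_{A,v}\in\mathcal R(\mathsf N(\rho v,I_d),\epsilon)$. If it is admissible for $\mathsf N(0,1+\rho)$, then $Q_{A,v}\in\mathcal R(\mathsf N(0,I_d+\rho vv^\top),\epsilon)$. Markov kernels preserve pointwise inequalities, so $A_r$ is admissible for $F_r$ whenever $A$ is admissible for $F$.

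Our lower bounds are stated in terms of
$$\ell_{\rm mean}=\Big\lfloor\frac{\epsilon^2}{400\rho^2}\Big\rfloor\qquad\text{and}\qquad\ell_{\rm cov}=\Big\lfloor\frac{\epsilon}{60\rho}\Big\rfloor.$$

## 3 Information-theoretic limits

We first record what the verified sample is worth when computation is free. The proof is in Appendix B.2.

**Theorem 3.1.** *Let $\ell$ be $\ell_{\rm mean}$ for mean estimation and $\ell_{\rm cov}$ for covariance estimation. Suppose that $\ell\ge1$ and $0<\delta\le1/3$. If some estimator has error at most $\rho/4$ with probability at least $1-\delta$ on every instance, then*
$$m\rho^2+n\epsilon^24^{-\ell}\ge c\,\big(d+\log(1/\delta)\big).$$

At constant confidence, we thus need either $m\gtrsim d/\rho^2$ or $n\gtrsim4^\ell d/\epsilon^2$. These are the requirements for using either sample alone, up to constants that include the one in the exponent.

The theorem also sharpens the known covariance bound when $m=0$. Put $\alpha^2=(d+\log(1/\delta))/n$. Theorem 3.2 of [VPHK26] places the minimax error between the orders $\alpha+\epsilon/\log(1+\epsilon/\alpha^2)$ and $\epsilon/\log(1+\epsilon/\alpha)$. These differ when $\epsilon$ is slightly larger than $\alpha$. For $\epsilon\ge2\alpha$, choosing $\rho$ so that $\ell_{\rm cov}=\lceil C\log(\epsilon/\alpha)\rceil$ shows that their upper bound is the correct one.

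## 4 Computationally-efficient mean estimation

Section 4.1 describes a descent direction at the population level. Section 4.2 estimates it using the verified sample, and Section 4.3 gives the lower bound.

### 4.1 Warm-up: The population setting

Let $\theta'$ be a current estimate and $\Delta=\theta-\theta'$. Define the entire function
$$\Psi(z)=\mathbb E_Q\big[\mathbf 1\{X\ne\star\}\,e_z(X-\theta')\big]$$
and its averaged gradient $a(z)=\int_0^1\nabla\Psi(sz)\,\mathrm ds$. For real $t$, a Gaussian change of measure gives
$$\Psi(t)=e^{t\cdot\Delta}\,W(t),\qquad W(t):=\mathbb E\,w(\theta+t+G)\in[1-\epsilon,1].\tag{2}$$
The missingness mechanism enters only through the bounded factor $W$, so $\Psi$ must eventually grow in the direction $\Delta$.

**Lemma 4.1.** *Suppose that $\|\Delta\|\le r\le2\epsilon$. Let $\lambda=8\epsilon/r^2$ and $t=\lambda\Delta$. Then $a(t)\cdot\Delta\ge\|\Delta\|^2/2-r^2/8$ and $\|a(t)\|\le137\epsilon$.*

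*Proof.* By (2),
$$\lambda\,a(t)\cdot\Delta=\Psi(t)-\Psi(0)\ge(1-\epsilon)(1+\lambda\|\Delta\|^2)-1\ge\lambda\|\Delta\|^2/2-\epsilon.$$
Next, $\nabla W(x)=\mathbb E[G\,(w(\theta+x+G)-1+\epsilon/2)]$ has norm at most $\epsilon/2$ for every real $x$. Since $t\cdot\Delta\le8\epsilon\le4$, we get $\|\nabla\Psi(st)\|\le e^4(2\epsilon+\epsilon/2)\le137\epsilon$ for $s\in[0,1]$. ∎

A small step along $a(t)$ therefore improves the error bound $r$. However, $t$ depends on the unknown $\Delta$, and the verified sample estimates $\Delta$ with noise of norm about $\sqrt{d/m}$, far larger than $\Delta$ itself.

We add *imaginary* Gaussian noise of the same size. This produces a point $u=t+\sigma\zeta$, and (F4) gives $\mathbb E\,p(u)=p(t)$ for every polynomial $p$. Moreover, the fluctuations of $a(u)$ about $a(t)$ obey a dimension-free bound. The large norm of $u$ matters only when we estimate a degree-$O(k)$ truncation of $a(u)$ from the contaminated sample. That step is the source of the factor $(d/m)^{O(k)}$.

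### 4.2 Upper bounds

**Algorithm 1 (Mean estimator).** Set $k=\lceil\epsilon^2/\rho^2\rceil$, $c_0=400^{-2}$, $T=2k/c_0$, $J=1600k$, $n'=\lfloor n/(T+1)\rfloor$ and $m'=\lfloor m/T\rfloor$.

1. Let $\theta'$ be the average of the non-missing points among $n'$ contaminated observations. Set $r=2\epsilon$.
2. While $r>\rho$:
   - Set $\lambda=8\epsilon/r^2$ and $\eta=c_0r^2/\epsilon^2$.
   - Let $\bar Z$ be the average of $m'$ fresh verified observations. Draw $G'\sim\mathsf N(0,I_d)$ and set $u=\lambda(\bar Z-\theta'+\mathrm iG'/\sqrt{m'})$.
   - From $n'$ fresh contaminated observations, compute
   $$\widehat a=\frac1{n'}\sum_{i:X_i\ne\star}\psi_u(X_i-\theta'),\qquad\psi_u(x)=\mathrm{Re}\sum_{j=1}^J\frac{\nabla_zH_j(x;u)}{j}.$$
   - Update $\theta'\leftarrow\theta'+\eta\widehat a$ and $r\leftarrow r\sqrt{1-\eta/2}$.
3. Return $\widehat\theta=\theta'$.

**Theorem 4.2.** *Let $0<\rho\le\epsilon\le1/2$ and $k=\lceil\epsilon^2/\rho^2\rceil$. Suppose that*
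$$m\ge\frac{Ck^5}{\epsilon^2}\qquad\text{and}\qquad n\ge\frac d{\epsilon^2}\Big(2k+\frac d{m\rho^2}\Big)^{Ck}.$$
*Then, for every $\theta$ and every $Q\in\mathcal R(\mathsf N(\theta,I_d),\epsilon)$, Algorithm 1 satisfies $\|\widehat\theta-\theta\|\le\rho$ with probability at least $0.95$. It uses $O((n+m)(d+k))$ operations.*

If there is no verified sample, we can guess one repeatedly and select among the resulting estimates.

**Corollary 4.3.** *Let $\rho,\epsilon,k$ be as above, let $m=0$, and let $Ck^5\le b\le d$. If $n\ge(d/\epsilon^2)(2kd/b)^{Ck}$, then error $\rho$ can be achieved with probability at least $0.8$ in $e^{O(b)}nd$ operations.*

Both results are proved in Appendix A.

### 4.3 Lower bound

The next theorem concerns estimation directly, since testing may be easy. Its proof is in Appendix C.2.

**Theorem 4.4.** *Let $d\ge100$, $\ell=\ell_{\rm mean}\ge1$, $b\ge\ell\log d$ and $m\rho^2+\sqrt{bd}\le d/10$. Suppose that a $(b,\kappa)$-SQ algorithm with $m$ verified observations estimates the mean to error $\rho/4$ with probability at least $2/3$ on every instance. Then*
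$$\frac b{\kappa^2}\ge\frac{d}{144\,\epsilon^2}\left(\frac{d}{5\,(m\rho^2+\sqrt{bd})}\right)^{\ell-1}.$$

These three results give (1) under the conditions stated there. If $m\rho^2\ge b$, Theorem 4.2 applies with base at most $4D$. Otherwise Corollary 4.3 applies with base at most $4D^2$. In the other direction, apply Theorem 4.4 with $4\rho$ in place of $\rho$. Its exponent is of order $k$. Its base is at least $\sqrt D/85$, which exceeds $D^{1/4}$ because $D\ge k$ is large.

## 5 Computational limits of covariance estimation

For the mean, two independent draws from the posterior of a hidden direction have overlap of order $m\rho^2/d+d^{-1/2}$. For a covariance spike, the overlap remains of order at most $d_m^{-1/2}$, up to a factor $(d/d_m)^{1/4}$, where
$$d_m:=d-3-m\rho^2.$$
In the bound below, each verified observation merely lowers the dimension by $\rho^2$.

### 5.1 An SQ lower bound up to the spectral threshold

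Consider testing
$$H_0:\Sigma=I_d\qquad\text{vs.}\qquad H_1:\Sigma=I_d+\rho vv^\top\text{ for some }v\in\mathbf S^{d-1},$$
where $Q\in\mathcal R(\mathsf N(0,\Sigma),\epsilon)$ is arbitrary. For $\rho\le1$, an estimator with error $\rho/4$ solves this problem by rejecting when $\|\widehat\Sigma\|_{\rm op}>1+\rho/4$. We prove the following theorem in Appendix C.3.

**Theorem 5.1.** *Let $d\ge100$, $\ell=\ell_{\rm cov}\ge1$ and $\ell\log d\le b\le d_m$. Consider a $(b,\kappa)$-SQ test with $m$ verified observations and*
$$\frac b{\kappa^2}\le\frac{d_m}{4\epsilon^2}\Big(\frac{d_m}{b}\Big)^{(\ell-1)/2}.$$
*Its worst-case type I and type II error probabilities sum to at least $\frac12\sqrt{d_m/d}-1/d$. If $d_m\ge d/2$, they sum to more than $2/3$.*

For $\epsilon<1/100$, the sum-of-squares estimator of [VPHK26, Theorem 4.10] uses $(d\epsilon/\rho)^{O(\epsilon/\rho)}/\epsilon^2$ contaminated observations and no verified ones. When $\ell\log d\le b\le\sqrt d$, SQ algorithms can improve at most the constant in this exponent, even with $(d/2-3)/\rho^2$ verified observations.

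The threshold in $m$ is sharp. Fix $\epsilon$ and $\rho$ with $\ell\ge1$, and let $m\rho^2/d\to\gamma$. If $\gamma<1$, the theorem rules out vanishing error with polynomially many queries below effective sample size $d^{(\ell+1)/2-o(1)}$. If $\gamma>1$, the top eigenvalue of the verified sample covariance has vanishing error with $n=0$ [BBP05, BS06].

### 5.2 Simulating the verified sample

Well below the threshold, verified observations can be manufactured without knowing the hidden direction. We draw them as pure noise. We then transform the contaminated data so that their hidden direction follows the posterior determined by that noise. The proof is in Appendix C.4.

**Theorem 5.2.** *Let $\rho\le c$. There is a randomized map, computable in time $\mathrm{poly}(n,m,d)$, that takes $n$ contaminated observations and returns $n$ contaminated and $m$ verified observations, with the following properties.*

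1. *If the input has law $Q_0^{\otimes n}$, the output has law $Q_0^{\otimes n}\otimes\mathsf N(0,I_d)^{\otimes m}$.*
2. *Let $B$ be any density admissible for $\mathsf N(0,1+4\rho)$. Suppose that the input has law $Q_{B,v}^{\otimes n}$, with $v$ uniform on $\mathbf S^{d-1}$. Then the output is within total variation distance $C\sqrt{(1+m\rho^2)/d}$ of a mixture of instances of Definition 1.1. Each of these instances has $P=\mathsf N(0,I_d+\rho'uu^\top)$ for some unit vector $u$ and some $\rho'\in[\rho,3\rho]$.*

The map does not depend on $B$, and the error bound does not depend on $n$. Consequently, take any covariance estimator that uses $m=o(d/\rho^2)$ verified observations and has error $\rho/4$ with probability $1-\delta$. It yields a test of $Q_0$ against $Q_{B,v}$ that uses the same $n$, no verified observations and polynomial additional time. Each error probability of this test is at most $\delta+o(1)$.

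## 6 Discussion

A small verified sample separates two problems that otherwise have parallel theories.

- In *mean estimation*, verified data and running time reduce the sample size through the single quantity $m\rho^2+b$.
- In *covariance estimation*, spike detection stays SQ hard until the verified sample suffices alone.

Several questions remain. We have not determined the constants in the exponents or treated $\epsilon>1/2$. Our bounds for the mean need not match when $D$ is much smaller than $k$. We give no covariance algorithm that matches Theorem 5.1 when $b=d^{1-o(1)}$. Finally, our verified records do not indicate whether they would have gone missing. A follow-up survey of nonrespondents does reveal this, which may move the thresholds.

## References

[AN24] E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. NeurIPS, 2024.

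[BBP05] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[BS06] J. Baik and J. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 2006.

[CKK26] C. Caramanis, A. Kalavasis and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

[CSV17] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. STOC, 2017.

[DKP26] I. Diakonikolas, D. Kane and T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

[DKPZ21] I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.

[DKRS23] I. Diakonikolas, D. Kane, L. Ren and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS, 2023.

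[DKS17] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[EV17] M. Elliott and R. Valliant. Inference for nonprobability samples. *Statist. Sci.*, 2017.

[FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[HH46] M. Hansen and W. Hurwitz. The problem of non-response in sample surveys. *J. Amer. Statist. Assoc.*, 1946.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[KGM18] J. Kent, A. Ganeiber and K. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.*, 2018.

[KLSS23] D. Kim, D. Lee, J. Seo and Y. Song. Toward practical lattice-based proof of knowledge from Hint-MLWE. CRYPTO, 2023.

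[MVBWS24] T. Ma, K. Verchand, T. Berrett, T. Wang and R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

[PWBM18] A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.

[RM14] E. Richard and A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[VPHK26] K. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

[WEM19] A. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.

## A Proofs of upper bounds

### A.1 Mean estimation: Proof of Theorem 4.2

Each round increases $r^{-2}$ by at least $c_0/(2\epsilon^2)$, so there are at most $T$ rounds. By the recurrences in (F3), evaluating $\psi_u$ costs $O(d+J)$ operations. This gives the running time.

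**Initialization.** Conditionally on $X\ne\star$, the vector $X-\theta$ has mean $\nabla W(0)/W(0)$, of norm at most $\epsilon$. Its mean squared norm is at most $2d$. At least $n'/4$ points are observed, except with probability $e^{-n'/8}$. Since $n'\ge Cd/\epsilon^2$, Chebyshev's inequality gives $\|\theta'-\theta\|\le2\epsilon$ with probability at least $0.99$.

**Progress in one round.** Condition on the past and suppose that $\|\Delta\|\le r$, where $\rho<r\le2\epsilon$. Let $t=\lambda\Delta$. We show below that
$$\|\widehat a-a(t)\|\le r/16\quad\text{with probability at least }1-\frac{4}{100T}.\tag{3}$$
On this event, Lemma 4.1 gives $\widehat a\cdot\Delta\ge\|\Delta\|^2/2-3r^2/16$ and $\|\widehat a\|\le140\epsilon$. Since $140^2c_0\le1/8$,
$$\|\Delta-\eta\widehat a\|^2\le(1-\eta)\|\Delta\|^2+\tfrac38\eta r^2+\tfrac18\eta r^2\le(1-\eta/2)\,r^2.$$
The invariant $\|\Delta\|\le r$ therefore survives all rounds, except with probability $0.04$. This proves the theorem, given (3).

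**Setup for (3).** We have $u=t+\sigma\zeta$ with $\zeta$ as in (F4), where
$$\|t\|\le8\sqrt k,\qquad\sigma^2=\frac{2\lambda^2}{m'}\le\frac{Ck^3}{m\epsilon^2}.$$
By the assumption on $m$, we may take $\sigma^2\le c_1/k^2$, with $c_1\le1/100$ as small a constant as we wish.

Let $L(x)=w(\theta'+x)e_\Delta(x)$, so that $\Psi(z)=\mathbb E[L(G)e_z(G)]$. For real $y$, the identity $e_{y+z}(x)=e_y(x)e_z(x-y)$ and (F3) give
$$\Psi(y+z)=\mathbb E[L(y+G)e_z(G)]=\sum_\alpha\beta_\alpha(y)\frac{z^\alpha}{\sqrt{\alpha!}},\tag{4}$$
where $\beta_\alpha(y)$ are the Hermite coefficients of $L(y+\cdot)$.

Now $L(y+x)=e^{y\cdot\Delta}\,\widetilde w(x)e_\Delta(x)$ for a translate $\widetilde w$ of $w$. Also
$$\|\widetilde we_\Delta-1\|_2\le\|e_\Delta-1\|_2+\epsilon=(e^{\|\Delta\|^2}-1)^{1/2}+\epsilon\le4\epsilon.$$
Hence
$$\sum_{\alpha\ne0}\beta_\alpha(y)^2\le16\epsilon^2e^{2y\cdot\Delta}.\tag{5}$$

Let $\Psi_j$ be the homogeneous part of $\Psi$ of degree $j$. Then $a=\sum_{j\ge1}\nabla\Psi_j/j$. Write $a_J$ for the sum over $j\le J$, so that $\mathbb E[\widehat a\mid u]=\mathrm{Re}\,a_J(u)$. We bound three sources of error.

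**Noise in the verified sample.** For $s\in[0,1]$, (4), (5) and (F4) give
$$\mathbb E\|\nabla\Psi(su)-\nabla\Psi(st)\|^2=\sum_{|\alpha|\ge2}|\alpha|(s\sigma)^{2|\alpha|-2}\beta_\alpha(st)^2\le32e^8\sigma^2\epsilon^2.$$
Here we used $j\sigma^{2j-2}\le2\sigma^2$ for $j\ge2$, and $t\cdot\Delta\le4$. By Jensen's inequality,
$$\mathbb E\|a(u)-a(t)\|^2\le32e^8c_1\epsilon^2/k^2.\tag{6}$$

**Truncation.** Write $\Psi_j(z)=\langle U_j,z^{\otimes j}\rangle/\sqrt{j!}$ with $U_j$ symmetric. By (F4) and (5) at $y=0$, we have $\|U_j\|_F\le4\epsilon$ for $j\ge1$. With brackets denoting contraction,
$$\frac{\nabla\Psi_j(u)}j=\frac1{\sqrt{j!}}\sum_{l=0}^{j-1}\binom{j-1}{l}\sigma^l\,U_j\big[t^{\otimes(j-1-l)}\otimes\zeta^{\otimes l}\big].$$
By (F4), the last contraction has mean squared norm at most $l!\,\|U_j\|_F^2\|t\|^{2(j-1-l)}$. We apply Minkowski's inequality together with $l!\le j^l$ and $j!\ge(j/e)^{j-1}$. For $j>J$ this gives
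$$\Big(\mathbb E\Big\|\frac{\nabla\Psi_j(u)}j\Big\|^2\Big)^{1/2}\le4\epsilon\Big(\sqrt e\,\Big(\frac{\|t\|}{\sqrt j}+\sigma\Big)\Big)^{j-1}\le4\epsilon\,2^{-(j-1)},$$
because $\|t\|/\sqrt j\le0.2$ and $\sigma\le0.1$. Summing over $j>J$,
$$\mathbb E\|a(u)-a_J(u)\|^2\le64\epsilon^24^{-J}.\tag{7}$$

**Noise in the contaminated sample.** For fixed $u$, (F3) gives
$$\mathbb E_G\|\nabla_zH_j(G;u)\|^2=\sum_{|\alpha|=j-1}\sum_{i=1}^d(\alpha_i+1)\frac{|u^\alpha|^2}{\alpha!}=(d+j-1)\frac{\|u\|^{2j-2}}{(j-1)!}.$$
Different degrees are orthogonal, so $\mathbb E_G\|\psi_u(G)\|^2\le d(1+\|u\|^2)^J$. We apply Cauchy–Schwarz with $\|L\|_2\le2$, followed by (F2), to each coordinate of $\psi_u$. This yields
$$\mathbb E\big[\|\widehat a-\mathrm{Re}\,a_J(u)\|^2\mid u\big]\le\frac{\mathbb E_G[L(G)\|\psi_u(G)\|^2]}{n'}\le\frac{2d\,(3+3\|u\|^2)^J}{n'}.\tag{8}$$
By Markov's inequality, except with probability $1/(100T)$,
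$$\|u\|^2\le100T(64k+\sigma^2d)\le Ck^4\Big(1+\frac d{m\rho^2}\Big).$$
On this event, the assumption on $n$ makes (8) at most $c_1\epsilon^2/k^2$.

**Conclusion.** Recall that $r^2\ge\epsilon^2/k$ and $T=2k/c_0$. For $c_1$ small enough, each of (6), (7) and (8) is at most $(r/48)^2/(100T)$. Three more applications of Markov's inequality and the triangle inequality prove (3). ∎

### A.2 Guessing the verified sample: Proof of Corollary 4.3

It suffices to achieve error $9\rho$, since rescaling $\rho$ changes only the constants. Set aside half of the sample, and let $m=\lceil b/\epsilon^2\rceil$.

**Building a list.** On the other half, the initial estimate $\theta_0$ of Algorithm 1 satisfies $\|\theta_0-\theta\|\le2\epsilon$ with probability at least $0.99$. Given this, the rest of the algorithm would fail with probability at most $0.04$ if it had $m$ verified observations.

Fix the contaminated data. Let $E$ be the event, over the verified input and the internal randomness, that the output is within $\rho$ of $\theta$. By Markov's inequality, with probability at least $0.92$ over the contaminated data, $E$ has probability at least $1/2$ when the verified input is drawn from $\mathsf N(\theta,I_d)^{\otimes m}$.

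Draw that input from $\mathsf N(\theta_0,I_d)^{\otimes m}$ instead. The likelihood ratio of the two laws has second moment $e^{m\|\theta-\theta_0\|^2}\le e^{4b+1}$. By Cauchy–Schwarz, $E$ still has probability at least $e^{-4b-1}/4$. Thus $\lceil e^{5b}\rceil$ independent runs on the same contaminated data produce, with probability at least $0.99$, a list containing some $\theta_1$ with $\|\theta_1-\theta\|\le\rho$.

**Selecting from the list.** Define $\Psi$ with $\theta'=\theta_0$, and let $\mu=\epsilon/\rho$. For a unit vector $v$, the variable $\mathbf 1\{X\ne\star\}e_{\mu v}(X-\theta_0)$ has second moment at most $4e^{\mu^2}\Psi(\mu v)^2$. A median of means on $Cbe^k/\epsilon^2$ of the reserved observations therefore estimates $\Psi(\mu v)$ within a factor $1\pm\epsilon/2$, except with probability $e^{-11b}$. Taking logarithms and using (2) gives an estimate of $v\cdot\theta$ with error at most $3\epsilon/\mu=3\rho$.

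Do this for every normalized difference $v$ of two distinct list elements. All estimates are accurate with probability at least $0.99$. Return the list element $\widehat\theta$ whose projections have the smallest maximum discrepancy from these estimates.

The discrepancy of $\theta_1$ is at most $4\rho$, so the same holds for $\widehat\theta$. The direction of $\widehat\theta-\theta_1$ then gives $\|\widehat\theta-\theta_1\|\le8\rho$. The total failure probability is below $0.2$, and the cost is $e^{O(b)}nd$. ∎

## B Proofs of information-theoretic lower bounds

### B.1 Lower bound construction

One construction serves all of our lower bounds.

**Lemma B.1.** *Let $(F,\ell)$ be either $(\mathsf N(\rho,1),\ell_{\rm mean})$ or $(\mathsf N(0,1+\rho),\ell_{\rm cov})$, and suppose that $\ell\ge1$. There is a density $A$, admissible for $F$, such that*
$$A/\phi=1+\sum_{j>\ell}a_jh_j\qquad\text{and}\qquad\sum_{j>\ell}4^ja_j^2\le\epsilon^2.$$

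*Proof.* Let $\widetilde F$ be $\mathsf N(2\rho,1)$ in the first case and $\mathsf N(0,1+4\rho)$ in the second, so that $\widetilde F_{1/4}=F$. Let $g=\phi/\widetilde F$. Norms are taken under $\widetilde F$ unless stated otherwise.

Expand $g$ in the Hermite basis of $\widetilde F$. In the first case, its $j$th coefficient is $(-2\rho)^j/\sqrt{j!}$. In the second, the odd coefficients vanish and the coefficient of degree $2j$ is $(-s)^j\binom{2j}{j}^{1/2}2^{-j}$, where $s=4\rho/(1+4\rho)$.

Put $x=2\rho\sqrt{2\ell}$ in the first case and $x=8\rho\ell$ in the second. In both cases $x\le\epsilon/7$, and (F2) gives
$$\|g-1\|_{2\ell}\le\sum_{j\ge1}x^j\le\epsilon/6.$$

Let $p$ be a polynomial of degree at most $\ell$. From $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ and (F2), we get $\|p\|_2\le3^\ell\|p\|_1$. Interpolating again,
$$\|p\|_{2\ell/(2\ell-1)}\le\|p\|_1^{1-1/\ell}\|p\|_2^{1/\ell}\le3\|p\|_1.$$
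Hölder's inequality now gives $|\mathbb E_{\widetilde F}[(g-1)p]|\le(\epsilon/2)\|p\|_1$.

By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le\epsilon/2$ and $\mathbb E_{\widetilde F}[\psi p]=\mathbb E_{\widetilde F}[(g-1)p]$ for all such $p$. Hence $B=(1+\psi)\widetilde F$ is a density whose first $\ell$ moments are those of $\phi$. It is admissible for $\widetilde F$, because $(1-\epsilon/2)(1+\psi)\in[1-\epsilon,1]$.

The quantity $\|\widetilde F/\phi-1\|_{L^2(\phi)}^2$ equals $e^{4\rho^2}-1$ in the first case and $(1-16\rho^2)^{-1/2}-1$ in the second. Since $\ell\ge1$, it is at most $(\epsilon/7)^2$. Therefore
$$\|B/\phi-1\|_{L^2(\phi)}\le\frac\epsilon7+\frac\epsilon2\Big(1+\frac\epsilon7\Big)\le\epsilon.$$
By (F1), $A=B_{1/4}$ has all the required properties. ∎

From now on, write $Q_v=Q_{A,v}$ and $L_v(x)=A(v\cdot x)/\phi(v\cdot x)$. With inner products taken in $L^2(\mathsf N(0,I_d))$, (F1) gives
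$$\langle L_v-1,L_{v'}-1\rangle=K(v\cdot v'),\qquad K(t):=\sum_{j>\ell}a_j^2t^j.$$
Moreover,
$$|K(t)|\le\epsilon^2(|t|/4)^{\ell+1}\quad\text{for }|t|\le1,\tag{9}$$
and every query $f$ satisfies
$$\mathbb E_{Q_v}f-\mathbb E_{Q_0}f=(1-\epsilon/2)\,\langle f,L_v-1\rangle.\tag{10}$$

### B.2 Proof of Theorem 3.1

Let $P_v$ be $\mathsf N(\rho v,I_d)$ or $\mathsf N(0,I_d+\rho vv^\top)$, according to the problem, and let $P_0=\mathsf N(0,I_d)$. We have $\mathrm{KL}(P_v,P_0)\le\rho^2$ and $\mathrm{KL}(Q_v,Q_0)\le\chi^2(Q_v,Q_0)\le K(1)$. By (9), the KL divergence from the full data under $v$ to the full data under the null is at most
$$I:=m\rho^2+n\epsilon^24^{-\ell}.$$

By (F5) and a union bound, there are $M=\lfloor e^{d/16}\rfloor$ unit vectors with pairwise $|v\cdot v'|\le1/2$. No estimate has error at most $\rho/4$ for two of them. For means, this holds because $\|\rho v-\rho v'\|\ge\rho$. For covariances, such an estimate would satisfy
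$$(1-\rho/4)(1+\rho)\le v^\top\widehat\Sigma v\le(1+\rho/4)^2,$$
which is false for $\rho<4/5$. Fano's inequality gives $I\ge\frac23\log M-\log2$.

The estimator also distinguishes any $P_v$ from $P_0$, with both error probabilities at most $\delta$. The Pinsker and Bretagnolle–Huber inequalities [Tsy09, Chapter 2] give $I\ge\max\{2/9,\log(1/(4\delta))\}$. These bounds together prove the theorem. ∎

## C Proofs of computational lower bounds

### C.1 Preliminaries

**Lemma C.1.** *Let $\Phi,\Phi'$ be i.i.d. elements of a real Hilbert space, with norm at most $\epsilon$. Let $\eta>0$ and suppose that $\mathbb P(|\langle\Phi,\Phi'\rangle|>\eta^2)\le p_0$. Then every fixed $f$ with $\|f\|\le1$ satisfies*
$$\mathbb P(|\langle f,\Phi\rangle|>2\eta)\le(\epsilon/\eta)\sqrt{p_0}.$$

*Proof.* Let $p$ be the probability in question. Let $s$ be the sign of $\langle f,\Phi\rangle$ on that event and zero elsewhere, and define $s'$ likewise from $\Phi'$. Then
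$$4\eta^2p^2\le\|\mathbb E[s\Phi]\|^2=\mathbb E[ss'\langle\Phi,\Phi'\rangle]\le\eta^2p^2+\epsilon^2p_0.$$
Rearranging proves the claim. ∎

For covariance estimation, let $\Lambda_v(Z)$ be the likelihood ratio of $\mathsf N(0,I_d+\rho vv^\top)^{\otimes m}$ to $\mathsf N(0,I_d)^{\otimes m}$. Let $\Lambda=\mathbb E_v\Lambda_v$ for uniform $v$, and let $\mathbb E_0$ denote expectation under $\mathsf N(0,I_d)^{\otimes m}$.

**Lemma C.2.** *Suppose that $\rho<1$ and $d_m>0$. For independent uniform $v,v'$ and any $\tau\ge0$,*
$$\mathbb E_0\mathbb E_{v,v'}\big[\Lambda_v\Lambda_{v'}\mathbf 1\{|v\cdot v'|\ge\tau\}\big]\le\sqrt{d/d_m}\;e^{-d_m\tau^2/2}.$$
*In particular, $\mathbb E_0\Lambda^2\le\sqrt{d/d_m}$.*

*Proof.* Put $t=v\cdot v'$. A Gaussian integral gives $\mathbb E_0[\Lambda_v\Lambda_{v'}]=(1-\rho^2t^2)^{-m/2}$. By Bernoulli's inequality, this is at most $(1-t^2)^{-m\rho^2/2}$. By (F5), the left-hand side of the claim is at most
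$$\sqrt{\frac d{2\pi}}\int_{\tau\le|t|\le1}(1-t^2)^{d_m/2}\,\mathrm dt\le\sqrt{\frac d{d_m}}\;\mathbb P\big(|G|\ge\tau\sqrt{d_m}\big).$$
The bound $\mathbb P(|G|\ge x)\le e^{-x^2/2}$ completes the proof. ∎

### C.2 Mean estimation: Proof of Theorem 4.4

Draw $v$ uniformly, and take $\theta=\rho v$ and $Q=Q_v$. Define
$$\tau=4\sqrt{b/d},\qquad\sigma=\frac{5(m\rho^2+\sqrt{bd})}{d},\qquad\eta^2=\epsilon^2\tau^2\sigma^{\ell-1}.$$
Then $d^{-1/2}\le\tau\le\sigma\le1/2$, so $\epsilon/\eta\le d^{(\ell+1)/4}\le e^{b/2}$. The conclusion of the theorem is equivalent to $\kappa\le3\eta$. We suppose that $\kappa>3\eta$ and show that the algorithm fails.

**The posterior.** Let $Y=m^{-1/2}\sum_iZ_i=\rho\sqrt m\,v+G$. If $m=0$, let $Y=G$ be independent noise. Put $u=Y/\|Y\|$ and $\omega=u\cdot v$.

The posterior density of $v$ is proportional to $\exp(\rho\sqrt m\,Y\cdot v)$. Given $(Z,Y,\omega)$, we therefore have
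$$v=\omega u+\sqrt{1-\omega^2}\,y,$$
where $y$ is uniform on the unit sphere of $u^\perp$.

With probability at least $0.9$, we have $|G\cdot v|\le3$ and the projection of $G$ onto $v^\perp$ has squared norm at least $d/2$. This follows from a Gaussian tail bound and Chebyshev's inequality, using $d\ge100$. On this event, $\omega^2\le(4m\rho^2+36)/d\le\sigma$.

Now condition on the algorithm's randomness and on any $(Z,Y,\omega)$ with $\omega^2\le\sigma$. For an independent copy $y'$ of $y$, (F5) gives
$$\mathbb P(|y\cdot y'|>\tau)\le p_0:=2e^{-6b}.$$
The same bound holds with any fixed vector of norm at most one in place of $y'$.

**A single query.** Expand
$$K\big(\omega^2+(1-\omega^2)t\big)=\sum_{j\ge0}c_jt^j.$$
The coefficients $c_j$ are nonnegative. By (9), $\sum_jc_j\le\epsilon^2$ and $\sum_jc_j\sigma^j\le K(2\sigma)\le\epsilon^2\sigma^{\ell+1}$. Since $\tau\le\sigma\le1$,
$$c_1\tau^2\le\eta^2,\qquad\sum_{j\ge2}c_j\tau^j\le(\tau/\sigma)^2\epsilon^2\sigma^{\ell+1}=\eta^2.\tag{11}$$

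The vectors $(\sqrt{c_j}\,y^{\otimes j})_{j\ge0}$ have the same pairwise inner products as the functions $L_v-1$. The correspondence between them thus extends to a linear isometry of their closed spans. Apply its adjoint to a query $f$, whose Gaussian $L^2$ norm is at most one. We obtain tensors $f_j$, not depending on $y$, with $\sum_j\|f_j\|_F^2\le1$ and
$$\langle f,L_v-1\rangle=\sqrt{c_0}\,f_0+\sqrt{c_1}\,f_1\cdot y+\sum_{j\ge2}\sqrt{c_j}\,\langle f_j,y^{\otimes j}\rangle.$$

By (11), the second term exceeds $\eta$ in absolute value with probability at most $p_0$. For the third term, apply Lemma C.1 with $\Phi=(\sqrt{c_j}\,y^{\otimes j})_{j\ge2}$. By (11), this term exceeds $2\eta$ in absolute value with probability at most $e^{b/2}\sqrt{p_0}$.

By (10), the *reference answer*
$$\mathbb E_{Q_0}f+(1-\epsilon/2)\sqrt{c_0}\,f_0$$
is therefore within $\kappa$ of $\mathbb E_{Q_v}f$, except with probability $2e^{-2b}$. This answer does not depend on $y$.

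**The whole algorithm.** Let the oracle give the reference answer whenever it is valid, and the exact answer otherwise. Consider the run in which every query receives its reference answer. Its queries and its output $\widehat\theta_0$ do not depend on $y$. By a union bound, the actual run coincides with it except with probability $2e^{-b}$.

If $\widehat\theta_0$ is within $\rho/4$ of both $\rho v$ and $\rho v'$, then $v\cdot v'\ge7/8$. As $\omega^2\le1/2$, this forces $y\cdot y'\ge3/4>\tau$. Hence $\widehat\theta_0$ is accurate with probability at most $\sqrt{p_0}$.

The overall success probability is at most $0.1+2e^{-b}+\sqrt{p_0}<2/3$, a contradiction. ∎

### C.3 Covariance estimation: Proof of Theorem 5.1

Under $H_0$, take $Q=Q_0$. Under $H_1$, draw $v$ uniformly and take $Q=Q_v$. Put
$$\tau=4\sqrt{b/d_m},\qquad\eta^2=\epsilon^2(b/d_m)^{(\ell+1)/2}.$$
The hypothesis says that $\kappa\ge2\eta$. We also have $\epsilon/\eta\le e^{b/2}$ and $d/d_m\le e^b$.

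Let the oracle answer $\mathbb E_{Q_0}f$ whenever this is valid, and exactly otherwise. The run that always receives $\mathbb E_{Q_0}f$ is a randomized test based on $Z$ alone. Under $H_0$, it is the actual run.

Under $H_1$, let $p(Z)$ be the probability that two independent posterior draws satisfy $|v\cdot v'|\ge\tau$. By (9), $|K(t)|\le\eta^2$ when $|t|<\tau$. Condition on $Z$ and the algorithm's randomness, and apply Lemma C.1 with $\Phi=L_v-1$. By (10) and a union bound, the two runs differ with conditional probability at most $e^{3b/2}\sqrt{p(Z)}$.

Bayes' rule gives $\Lambda^2p(Z)=\mathbb E_{v,v'}[\Lambda_v\Lambda_{v'}\mathbf 1\{|v\cdot v'|\ge\tau\}]$. By Lemma C.2,
$$\mathbb E_{H_1}\sqrt{p(Z)}=\mathbb E_0\big[\Lambda\sqrt{p(Z)}\big]\le\big(\mathbb E_0[\Lambda^2p(Z)]\big)^{1/2}\le e^{b/4}e^{-4b}.$$
So the runs differ with probability at most $e^{-b}\le1/d$.

The two error probabilities therefore sum to at least $1-\mathrm{TV}-1/d$, where $\mathrm{TV}$ is the total variation distance between the two laws of $Z$. The Bretagnolle–Huber inequality, the bound $\mathrm{KL}\le\log\mathbb E_0\Lambda^2$ and Lemma C.2 give
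$$1-\mathrm{TV}\ge\frac1{2\,\mathbb E_0\Lambda^2}\ge\frac12\sqrt{d_m/d}.$$
If $d_m\ge d/2$, then $\mathrm{TV}\le\frac12(\mathbb E_0\Lambda^2-1)^{1/2}\le\frac12(\sqrt2-1)^{1/2}<0.322$. The sum of the errors is then at least $0.668$. ∎

### C.4 The reduction: Proof of Theorem 5.2

**The map.** Draw $Z_1,\dots,Z_m\sim\mathsf N(0,I_d)$, and set
$$M=\frac{\rho}{(1+\rho)d}\sum_{i=1}^m(Z_iZ_i^\top-I_d),\qquad\nu=\|M\|_{\rm op}.$$
If $\nu>1/20$, let $\Gamma=I_d$. Otherwise let $\Gamma=(\lambda I_d-M)^{-1}$, with $\lambda\in[1-\nu,1+\nu]$ chosen so that $\mathrm{tr}\,\Gamma=d$. Such a $\lambda$ exists because the trace is at least $d$ at the left endpoint and at most $d$ at the right one. In both cases, the eigenvalues of $\Gamma^{-1}$ lie in $[0.9,1.1]$.

Draw $\xi_0$ uniformly from $[0,d^{-1/2}]$ and put $R=\frac12e^{\xi_0/2}\Gamma^{1/2}$, so that $\|R\|_{\rm op}<1$. Leave every $\star$ unchanged. Replace every other $X_i$ by
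$$RX_i+(I_d-R^2)^{1/2}G_i,$$
with independent standard Gaussians $G_i$. Output these points together with $Z$.

For every $R$, this transformation preserves $Q_0$. This proves the first claim.

For the second claim we may assume that $1+m\rho^2\le cd$, since the bound is otherwise trivial. With probability at least $1-2e^{-d}$, we have $\|\sum_i(Z_iZ_i^\top-I_d)\|_{\rm op}\le C(\sqrt{md}+d)$ [Ver18, Theorem 4.6.1]. As $\rho\le c$, it follows that $\mathbb P(\nu>1/20)\le2e^{-d}$.

**The output law.** An observed point from $Q_{B,v}$ has the form $Yv+\mathsf N(0,I_d-vv^\top)$, with $Y\sim B$ independent of the Gaussian term. Its image has the form $YRv+\mathsf N(0,I_d-Rvv^\top R)$. The transformed points are therefore conditionally i.i.d. from $Q_{B_r,u}$, where
$$u=\frac{\Gamma^{1/2}v}{\|\Gamma^{1/2}v\|},\qquad r=\frac{e^\xi}4,\qquad\xi=\xi_0+\log(v^\top\Gamma v).$$
This distribution belongs to $\mathcal R(\mathsf N(0,I_d+\rho e^\xi uu^\top),\epsilon)$ and depends only on $(u,\xi)$.

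By data processing, it suffices to compare the law of $(Z,u,\xi)$ with the following target law. The direction $u$ is uniform, $\xi$ is independent and uniform on $[0,d^{-1/2}]$, and given these, $Z\sim\mathsf N(0,I_d+\rho e^\xi uu^\top)^{\otimes m}$.

**A variance bound.** Since $\mathrm{tr}\,\Gamma=d$, the multiple of the identity closest to $\Gamma$ in Frobenius norm is $I_d$. When $\nu\le1/20$, this gives
$$\|\Gamma-I_d\|_F\le\|\Gamma-\lambda^{-1}I_d\|_F=\|\lambda^{-1}\Gamma M\|_F\le2\|M\|_F.$$
Also $\mathbb E\|M\|_F^2\le\rho^2m(d+1)/d\le2m\rho^2$. By (F5),
$$V:=d\;\mathbb E(v^\top\Gamma v-1)^2\le16m\rho^2/d.$$

We now pass to the target law in four steps.

**Step 1: Replace $\xi$ by $\xi_0$.** Given $(Z,v)$, this shifts a uniform distribution on an interval of length $d^{-1/2}$. The cost in total variation is at most $\sqrt d\;\mathbb E|\log(v^\top\Gamma v)|\le2\sqrt V$. After this step, $\xi$ is independent of $(Z,u)$.

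**Step 2: Replace the law of $u$ given $Z$ by a posterior.** Suppose that $\nu\le1/20$, and let
$$q=u^\top\Gamma^{-1}u=\lambda-u^\top Mu=\frac1{v^\top\Gamma v}.$$
Given $Z$, the vector $u$ is distributed as the direction of a $\mathsf N(0,\Gamma)$ vector. Its density on the sphere is thus proportional to $q^{-d/2}$.

Now consider the model in which $u$ is uniform and $Z\sim\mathsf N(0,I_d+\rho uu^\top)^{\otimes m}$. There, the posterior density of $u$ is proportional to $\exp(\frac d2u^\top Mu)$, and hence to $e^{-dq/2}$. The ratio of this density to the previous one is proportional to
$$\exp\Big(-\frac d2(q-1-\log q)\Big)\le1.$$
The posterior is therefore the law of $u$ conditioned on acceptance, when $u$ is accepted with this probability. The total variation distance is at most the rejection probability, which is at most
$$\frac d2\,\mathbb E[q-1-\log q\mid Z]\le d\;\mathbb E[(v^\top\Gamma v-1)^2\mid Z].$$
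Here we used $q\in[0.9,1.1]$. Averaging over $Z$, this step costs at most $V+2e^{-d}$.

**Step 3: Replace the marginal law of $Z$ by the spiked mixture.** We keep the conditional law of $u$ given $Z$. By Lemma C.2, the cost is at most
$$\tfrac12\big(\sqrt{d/d_m}-1\big)^{1/2}\le C\sqrt{(1+m\rho^2)/d}.$$
Now $u$ is uniform, $Z\sim\mathsf N(0,I_d+\rho uu^\top)^{\otimes m}$ given $u$, and $\xi$ is independent of both.

**Step 4: Replace the spike $\rho$ by $\rho e^\xi$.** Given $(u,\xi)$, the KL divergence from the new law of $Z$ to the old one is at most $m\rho^2(e^\xi-1)^2/4\le m\rho^2/d$. By Pinsker's inequality, the cost is at most $\sqrt{m\rho^2/d}$.

We have reached the target law, in which $\rho e^\xi\in[\rho,3\rho]$. The four costs sum to at most $C\sqrt{(1+m\rho^2)/d}$. ∎
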